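\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\R^n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\usig}{\mathbf{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hh}{\hat h}
\newcommand{\hP}{\hat\Phi}
\newcommand{\hw}{\hat\omega}
\newcommand{\co}{\operatorname{co}}

\title{\bf Executing Viscosity CBFs: Polynomial-Query Safety Filters\\ from Lipschitz Value Functions of Semiconcave Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classical control barrier function (CBF) yields a safety filter at the price of one gradient.
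Viscosity CBFs certify safety without differentiability, but the known general feedbacks that realize this certificate require a global nonconvex search at every step.
We show that polynomially many queries suffice when the barrier is a Lipschitz stationary control barrier value function (CB-VF) of a semiconcave constraint, for a disturbance-free system with bounded Lipschitz dynamics.
Our filter imposes a single CBF-type inequality, in which the gradient is replaced by the output of a Metropolis random walk.
In dimension $n$, with the problem constants normalized to one, it enforces the barrier bound up to an error $\eps(1+t)$.
It uses an expected $O(n^3\eps^{-4}\log(2/\eps))$ evaluations of the value function and the Hamiltonian per sample.
The values need only uniform inverse-polynomial accuracy, and no derivatives are used.
Over a finite horizon $T$, no regularity of the value function has to be assumed, and the cost is polynomial in $n$, $1/\eps$ and $e^T$.
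For general viscosity CBFs the conclusion fails: with $m$ inputs, acting safely on a piecewise linear one can require on the order of $2^m$ value queries, and it is NP-hard when the formula is given.
\end{abstract}

\section{Introduction}

A safety certificate has two jobs: to show that safe inputs exist, and to help a controller find them.
A control barrier function (CBF) does both \cite{Ames17}.
Its gradient defines one inequality on the input, and a safety filter enforces that inequality while changing a nominal input as little as possible.
Hamilton-Jacobi reachability (HJR) \cite{Mitchell05} constructs certificates systematically, among them the control barrier value functions (CB-VFs) of \cite{Choi21}.
These functions typically have kinks.

In \cite{HFH25}, Hirsch, Fisac and Herbert show that kinks are no obstacle to the first job.
They define viscosity CBFs and prove that, among non-negative continuous functions, these are exactly the time-invariant CB-VFs and exactly the functions that provide a CBF-like ``Barrier Guarantee.''
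That guarantee asserts the existence of a safe open-loop signal.
It leaves open whether one can find such a signal from the certificate at reasonable cost.

Existing filters do not settle this question.
Nonsmooth CBF filters such as \cite{Glotfelter17} use an explicit decomposition into smooth pieces, which a value function does not come with.
The filter in \cite{Hess26a} is analyzed at points of differentiability, and the remaining points are left for future work.
The guarantee for learned CB-VFs in \cite{Hess26b} assumes a continuously differentiable approximation and a uniform bound on its residual.
Proximal aiming \cite{KS88,CLSS97} does handle arbitrary kinks, and it tolerates a small optimization error \cite{Osinenko18}.
However, at each step it asks for a near-global maximizer of a nonconcave Lipschitz function of $n$ variables.
Looking one step ahead over a grid of inputs costs exponentially many evaluations in the input dimension.
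Nonsmooth optimization offers no general remedy, since even coming close to a stationary point of a Lipschitz function can take exponentially many queries \cite{Kornowski22}.

In this work, we show that the answer depends on where the certificate came from.
Consider a disturbance-free system with bounded Lipschitz dynamics, and a constraint described by a semiconcave function, such as a minimum of uniformly smooth functions.
If the barrier is a Lipschitz stationary CB-VF of this constraint, then a random walk finds a valid substitute for the gradient after polynomially many approximate value queries (Theorem~\ref{thm:main}).
The resulting filter enforces the barrier bound up to an error $\eps(1+t)$ for any prescribed $\eps$.
Finite-horizon CB-VFs are automatically Lipschitz and are covered as well, with a cost that also depends on the horizon (Corollary~\ref{cor:finite}).

We then show that general viscosity CBFs admit no such filter (Theorem~\ref{thm:lower}).
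For the same system and constraint, queries to the HJR value function can keep the system safe at polynomial cost, while queries to a valid viscosity CBF cannot.
Thus the bridge of \cite{HFH25} preserves safety guarantees, but solving the HJR problem for the original constraint supplies something more.

The reason is geometric.
The safe trajectories of a viscosity CBF may all have to pass through one narrow opening, which no efficient search will find.
For a CB-VF of a semiconcave constraint, we show that nearly safe motions can be chosen which do not cross, and which therefore compress volume only slowly.
A random walk can detect such motions.

We note that the proof builds on several known ideas.
The quadratic penalty and the auxiliary ``guide'' point come from \cite{KS88,CLSS97}.
The exchange argument that prevents crossing goes back to Monge, and its use to control volume is standard in optimal transport \cite{McCann97,Villani09}.
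Our analysis of the walk follows the strategy of Zhang, Liang and Charikar \cite{ZLC17}.
They bound hitting times of Langevin dynamics by means of a smooth vector field of bounded divergence, for objectives that are smooth or uniformly close to smooth ones.
Here the objective is only Lipschitz, and the vector field is discontinuous and has to be extracted from the dynamic programming principle.
To our knowledge, no polynomial bound was previously known for this filtering problem.

\section{Problem Setting and Preliminaries}

We study the system
\begin{equation}\label{eq:dyn}
\dot\x=f(\x,\usig),
\end{equation}
where $f:\Rn\times\U\to\Rn$ is continuous and $\U\subset\R^m$ is compact and nonempty.
Control signals are measurable, and $\x_x^\usig$ denotes the trajectory from $x$ under $\usig$.
We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed ball, $\co$ for the convex hull, and $[r]_0^1=\min\{1,\max\{0,r\}\}$.
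The Hamiltonian is
\[
H(x,p)=\max_{u\in\U}p\cdot f(x,u).
\]

\begin{assumption}[Dynamics and decay rate]\label{as:dyn}
We have $|f|\le1$, and $f(\cdot,u)$ is $1$-Lipschitz for each $u$.
The function $\alpha:\R_{\ge0}\to\R_{\ge0}$ is non-decreasing and $1$-Lipschitz, with $\alpha(0)=0$.
\end{assumption}

Thus $\alpha$ may be class $\mathcal K$, as for CBFs, or zero, as for the avoid value function of HJR.
Let $\beta_\alpha(r,\cdot)$ solve $\dot y=-\alpha(y)$, $y(0)=r$.
For $r\ge r'\ge0$ and $t\ge0$, monotonicity of $\alpha$ and Gr\"onwall's inequality give
\begin{gather}
r-t\alpha(r)\le\beta_\alpha(r,t)\le r-t\alpha(\beta_\alpha(r,t)),\label{eq:beta1}\\
\beta_\alpha(r,t)-\beta_\alpha(r',t)\ge e^{-t}(r-r').\label{eq:beta2}
\end{gather}

The state must remain in $\{g>0\}$, where $g$ is the immediate safety function.

\begin{assumption}[Semiconcave constraint]\label{as:g}
We have $g=\max\{0,\ell\}$, where $\ell:\Rn\to(-\infty,1]$ is $1$-Lipschitz and $\ell(x)-|x|^2/2$ is concave.
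\end{assumption}

Up to scaling and truncation from above, this covers the minimum of any number of functions with uniformly bounded first and second derivatives.
It also covers the clearance between a ball of radius $R>0$ and an arbitrary closed obstacle, since the distance to each obstacle point can be smoothed inside radius $R$.
No convexity of the free space, of $\U$, or of $f(x,\U)$ is assumed.

\begin{definition}[Viscosity CBF and Barrier Guarantee \cite{HFH25}]
Let $h:\Rn\to\R$ be continuous.
It is a \textup{viscosity CBF} if $H(x,\nabla\varphi(x))\ge-\alpha(h(x))$ whenever $h(x)>0$, $\varphi\in C^1(\Rn)$, and $h-\varphi$ has a local maximum at $x$.
It provides the \textup{Barrier Guarantee} if, whenever $h(x)>0$ and $\theta\in[0,1)$, some $\usig$ satisfies
\begin{equation}\label{eq:BG}
h(\x_x^\usig(t))\ge\beta_\alpha(\theta h(x),t)\quad\text{for all }t\ge0.
\end{equation}
\end{definition}

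\section{The Filtering Problem}

We want to realize \eqref{eq:BG} in the way that a classical CBF does.

\begin{definition}[Half-space filter]
Let $\delta,\eps>0$, and let $\hh:\Rn\to[0,1]$ be a Borel approximation of $h$.
At each time $k\delta$, a \textup{half-space filter} observes $x_k=\x(k\delta)$ and returns a vector $p_k$ for which the set
\begin{equation}\label{eq:K}
K(x_k,p_k)=\{u\in\U: p_k\cdot f(x_k,u)\ge-\alpha(\hh(x_k))-\eps/2\}
\end{equation}
is nonempty.
Any signal with values in this set may be applied on $[k\delta,(k+1)\delta)$.
The filter may use memory and randomness.
A \textup{query} is one evaluation of $\hh$ or of $H$.
\end{definition}

For control-affine dynamics and a polytope $\U$, evaluating $H$ is a linear program, and projecting a nominal input onto \eqref{eq:K} is the usual CBF quadratic program.
We count queries and do not model computational delay.

The two obvious choices of $p_k$ both fail on value functions of simple constraints.

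\begin{example}[A single gradient is unsafe]
Let $\dot\x=\usig\in[-1,1]^2$ and $h=g=[x_2-|x_1|]_0^1$.
The system can rest, so $h$ is its own value function.
Start at $(\delta/2,1/2)$ with $\delta<1$, and take $p_k=\nabla h(x_k)$.
The inputs $(-1,-1)$ and $(1,-1)$ are admitted in turn.
The state slides down the ridge $x_1=0$, and $h$ reaches zero by time $1/2$, however small $\delta$ is.
\end{example}

\begin{example}[An averaged gradient is infeasible]
Let $\dot\x=(1,\usig)$ with $\usig\in[-1,1]$, and let $g=[|x|-1]_0^1$ and $\alpha=0$.
Near $(-2,0)$, the avoid value function is $(|x_2|-x_1)/\sqrt2-1$.
Averaging the gradients on the two sides of the kink gives $p=(-1/\sqrt2,0)$.
The set \eqref{eq:K} is then empty for every $\eps\le1$.
\end{example}

A filter must therefore combine gradients at some kinks and choose between them at others.
In high dimension, exponentially many pieces can meet at one point, and kinks of both kinds can occur together.

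\section{Stationary CB-VFs and the Metropolis Filter}

\subsection{Stationary CB-VFs}

For $\psi:\Rn\to\R_{\ge0}$ and $t\ge0$, let $S_t\psi(x)$ be the supremum of those $r\ge0$ for which some $\usig$ satisfies
\begin{equation}\label{eq:S}
g(\x_x^\usig(\tau))\ge\beta_\alpha(r,\tau)\ \text{ for all }\tau\in[0,t],
\qquad
\psi(\x_x^\usig(t))\ge\beta_\alpha(r,t).
\end{equation}
The CB-VF with horizon $T$ is $v(\cdot,T)=S_Tg$.
This agrees with the implicit definition in \cite{HFH25}, as one sees by applying $\beta_\alpha(\cdot,T-\tau)$ to the first inequality in \eqref{eq:S}.
Restricting and concatenating signals gives $S_{t+T}=S_tS_T$.

\begin{definition}[Stationary CB-VF]
A continuous function $h:\Rn\to\R_{\ge0}$ is a \textup{stationary CB-VF} for $g$ and $\alpha$ if it satisfies the dynamic programming principle
\begin{equation}\label{eq:DPP}
h(x)=S_th(x)\quad\text{for all }x\in\Rn,\ t>0.
\end{equation}
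\end{definition}

Such a function satisfies $0\le h\le g$.
The main example is the infinite-horizon limit.

\begin{lemma}\label{lem:limit}
Under Assumptions~\ref{as:dyn} and~\ref{as:g}, $v$ is $2e^{2T}$-Lipschitz on $\Rn\times[0,T]$.
As $T\to\infty$, $v(\cdot,T)$ decreases to a function $v_\infty$.
If $v_\infty$ is continuous, it is a stationary CB-VF.
\end{lemma}
\begin{proof}
By \eqref{eq:beta2}, an error of size $d$ in the inequalities \eqref{eq:S} on $[0,T]$ is removed by lowering $r$ by $e^Td$, or to zero.
Moving the initial state by $d$ causes an error of at most $e^Td$, and lengthening the horizon by $d$ causes an error of at most $d$.
Since $v$ is non-increasing in the horizon, the first two claims follow.
If $v_\infty$ is continuous, Dini's theorem makes the convergence uniform on $B(x,t)$.
The same error estimate then lets us pass to the limit in $v(x,T+t)=S_t[v(\cdot,T)](x)$.
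\end{proof}

Every stationary CB-VF is a viscosity CBF.
Indeed, if $h-\varphi$ has a local maximum at $x$, then \eqref{eq:DPP} and \eqref{eq:beta1} give $\sup_\usig\varphi(\x_x^\usig(t))\ge\varphi(x)-t\alpha(h(x))$ for small $t$, and we let $t\to0$.
Conversely, for class $\mathcal K$ $\alpha$, Theorem~2 of \cite{HFH25} shows that every non-negative viscosity CBF $h$ is a stationary CB-VF for the choice $g=h$.
What distinguishes the functions treated below is therefore Assumption~\ref{as:g}.
It constrains only $g$, and $h$ itself need be neither semiconcave nor semiconvex.

\subsection{The Metropolis filter}

Fix $\eps\in(0,1]$ and a sufficiently large absolute constant $C_0$.
Set
\begin{equation}\label{eq:param}
\lambda=\frac{\eps}{50},\quad
\delta=\lambda^2,\quad
\kappa=\frac{C_0n^2}{\lambda^3}\log\frac1\lambda,\quad
\sigma=\frac1{\kappa\sqrt n},\quad
N=\Big\lceil\frac{C_0n\kappa}{\lambda}\Big\rceil.
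\end{equation}
For a state $x$ and an auxiliary point $y$, called the guide, define
\[
\hP_x(y)=\hh(y)-\frac{|y-x|^2}{2\lambda},\qquad p_x(y)=\frac{y-x}{\lambda}.
\]
Below, each $\xi$ is a fresh sample from the probability density $\rho(\xi)=\prod_{i=1}^n\cos^2(\pi\xi_i/2)$ on $[-1,1]^n$.
At time $k\delta$, with $x=x_k$, the filter does the following.

\begin{enumerate}
\item \emph{Initialize.}
Form the finite differences $q_i=\sqrt\kappa\,(\hh(x+e_i/\sqrt\kappa)-\hh(x))$, $i=1,\dots,n$.
Let $y^\circ$ maximize $\hP_x$ among $x$, $x+\lambda q$, and, if $k\ge1$, the previous guide $y_{k-1}$.

\item \emph{Run one round.}
Set $Y_1=y^\circ+\sigma\xi$.
For $1\le j<N$, propose $Y'=Y_j+\sigma\xi$, and set $Y_{j+1}=Y'$ with probability
\[
\tfrac12\min\big\{1,\exp\big(\kappa\hP_x(Y')-\kappa\hP_x(Y_j)\big)\big\}.
\]
Otherwise set $Y_{j+1}=Y_j$.

\item \emph{Test.}
Let $y_k$ be the first point $y$ of the round that satisfies
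\begin{equation}\label{eq:test}
\hP_x(y)\ge\hP_x(y^\circ)-\lambda^3
\quad\text{and}\quad
H(x,p_x(y))\ge-\alpha(\hh(x))-\eps/2,
\end{equation}
and return $p_k=p_x(y_k)$.
If there is no such point, repeat Step~2.
\end{enumerate}

The filter does not try to maximize $\hP_x$.
It only looks for a guide that is almost as good as the old one and makes \eqref{eq:K} nonempty.

\section{Main Theoretical Results}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:dyn} and~\ref{as:g} hold, and let $h$ be a $1$-Lipschitz stationary CB-VF for $g$ and $\alpha$.
Let $\eps\in(0,1]$, and let $\hh:\Rn\to[0,1]$ be any Borel function with $\sup|\hh-h|\le1/\kappa$.
The Metropolis filter has the following properties.
\begin{enumerate}
\item \textup{(Cost.)}
At every sample, whatever the past, each round succeeds with probability at least $1/2$.
Hence the filter returns almost surely, and the expected number of queries per sample is
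\[
O\big(n^3\eps^{-4}\log(2/\eps)\big).
\]

\item \textup{(Safety.)}
For every choice of inputs from the sets \eqref{eq:K}, and all $0\le s\le t$,
\begin{equation}\label{eq:integral}
h(\x(t))\ge h(\x(s))-\int_s^t\alpha(h(\x(\tau)))\,d\tau-\eps(1+t-s).
\end{equation}
In particular,
\begin{equation}\label{eq:safe}
g(\x(t))\ge h(\x(t))\ge\beta_\alpha(h(x_0),t)-\eps(1+t).
\end{equation}

\item \textup{(Agreement with the classical filter.)}
If $h$ has a $\Gamma$-Lipschitz gradient on $B(x_k,\eps)$, then $|p_k-\nabla h(x_k)|\le(1+\Gamma)\eps$.
\end{enumerate}
These conclusions use \eqref{eq:DPP} only at points within distance $\eps$ of the sampled states, and only for durations at most $\eps$.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:transport}--\ref{app:main}.
\end{proof}

Randomness affects only the running time, since any guide that passes \eqref{eq:test} gives Part~2.
The sampling period does not depend on the dimension, and the filter performs $O(n)$ elementary operations and scalar random draws per query.
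The approximation $\hh$ may be discontinuous, and it need not satisfy any CBF inequality.

The substance of the theorem is Part~1.
If a guide $y$ makes \eqref{eq:K} empty, then moving $y$ along a safe trajectory increases $h(y)-|y-x|^2/(2\lambda)$.
We show that all such guides in a small ball can be moved at once, with little loss of volume and no appreciable dip in value on the way.
This gives a Poincar\'e inequality on the set of infeasible guides, which forces the walk to leave that set quickly.

\begin{remark}[General constants]\label{rem:scale}
Suppose that the bounds equal to $1$ in Assumptions~\ref{as:dyn} and~\ref{as:g}, including the semiconcavity constant, and the Lipschitz constant of $h$ are all replaced by $\Lambda\ge1$.
Use the time variable $\Lambda t$, divide $g$ and $h$ by $\Lambda$, and replace $\alpha(r)$ by $\alpha(\Lambda r)/\Lambda^2$.
Theorem~\ref{thm:main} with tolerance $\eps/\Lambda^2$ then gives \eqref{eq:integral} and \eqref{eq:safe} in the original units.
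The cost, the sampling rate and the inverse accuracy are polynomial in $n$, $\Lambda$ and $1/\eps$.
\end{remark}

For finite horizons, no hypothesis on the value function is needed.

\begin{corollary}\label{cor:finite}
Suppose Assumptions~\ref{as:dyn} and~\ref{as:g} hold, and let $T\ge1$ and $\eps\in(0,1]$.
There is a half-space filter on the time-augmented state which queries an approximation of $v$ on $\Rn\times[0,T+1]$ and ensures
\[
g(\x(t))\ge\beta_\alpha(v(x_0,T),t)-\eps\quad\text{for all }t\in[0,T].
\]
Its expected total number of queries and the inverse of the required accuracy are polynomial in $n$, $1/\eps$ and $e^T$.
\end{corollary}
\begin{proof}
Append the remaining time $\tau$ to the state, with $\dot\tau=-1$ and $\tau(0)=T$.
Let $h(x,\tau)=v(x,\min\{T+1,\max\{0,\tau\}\})$.
By Lemma~\ref{lem:limit}, Remark~\ref{rem:scale} applies with $\Lambda=2e^{2T+2}$.
The identity \eqref{eq:DPP} holds at $(x,\tau)$ for duration $t$ whenever $t\le\tau\le T+1$.
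Run the filter with tolerance $\eps'=\eps/(T+3)$.
By the last sentence of Theorem~\ref{thm:main}, it can be run as long as $\tau\ge2\eps'$.
This gives the desired bound, with error $(1+T)\eps'$, up to time $T-2\eps'$.
In the remaining time, $g$ falls by at most $2\eps'$ under any input.
\end{proof}

With a decreasing tolerance, the filter realizes the exact guarantee of \cite{HFH25} in feedback form.

\begin{corollary}\label{cor:BG}
In the setting of Theorem~\ref{thm:main}, let $h(x_0)>0$ and $\theta\in[0,1)$, and choose $1=\theta_0>\theta_1>\dots>\theta$.
At each integer time $j$, restart the filter with tolerance
\[
\eps_j=\tfrac12(\theta_j-\theta_{j+1})\,h(x_0)\,e^{-j-1}
\]
and an approximation of the corresponding accuracy.
Then every closed-loop trajectory satisfies \eqref{eq:BG}.
\end{corollary}
\begin{proof}
Suppose $h(\x(j))\ge\beta_\alpha(\theta_jh(x_0),j)$, as is true for $j=0$.
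For $t\in[j,j+1]$, \eqref{eq:safe} and \eqref{eq:beta2} give
\[
h(\x(t))\ge\beta_\alpha(\theta_jh(x_0),t)-2\eps_j\ge\beta_\alpha(\theta_{j+1}h(x_0),t).
\]
The result follows by induction.
\end{proof}

The cost in Corollary~\ref{cor:BG} grows with time.
If only invariance of $\{h>0\}$ is wanted, any tolerance $\eps_j\le h(\x(j))/10$ suffices, because $e^{-1}>1/5$.
The cost can then be kept polynomial in $n$ and the inverse of the current margin.

\section{Hardness of Executing General Viscosity CBFs}

We now show that Theorem~\ref{thm:main} does not extend to Lipschitz viscosity CBFs that merely lie below a semiconcave constraint.
Consider $m$ integrators and a clock, with state $(s,z)\in\R\times\R^m$:
\begin{equation}\label{eq:int}
\dot s=1,\qquad\dot z=u\in[-1,1]^m,\qquad(s(0),z(0))=0.
\end{equation}
Let $\Psi$ be a Boolean formula in conjunctive normal form with $m$ variables and at most three literals per clause.
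Identify each literal with a linear function $l(z)=\pm z_i$, and each clause $C$ with its set of literals.
Let $\zeta(r)=\int_0^r[\tau]_0^1\,d\tau$, and define
\begin{align*}
\mu(z)&=\min_C\max_{l\in C}l(z),\\
h_\Psi(s,z)&=\big[\,1-s-|z|_\infty+2\max\{0,\mu(z)\}\,\big]_0^1,\\
g_\Psi(s,z)&=\Big[\,2-s+2\min_C\sum_{l\in C}\zeta(l(z))\,\Big]_0^1.
\end{align*}
For $w\in\{-1,1\}^m$, let $\Psi_w$ be the formula whose clauses are the single literals $w_iz_i$.

\begin{theorem}\label{thm:lower}
Let $\Psi$ be satisfiable.
Then $h_\Psi$ is a piecewise linear, $4$-Lipschitz viscosity CBF for \eqref{eq:int} with respect to every $\alpha$, and it satisfies $h_\Psi\le g_\Psi$ and $h_\Psi(0)=1$.
Moreover:
\begin{enumerate}
\item Let $\Psi=\Psi_w$, with $w$ unknown and uniformly random.
A randomized controller that makes at most $M$ exact value queries to $h_\Psi$ and $g_\Psi$ keeps $g_\Psi>0$ on $[0,2]$ with probability at most $(M+1)2^{-m}$.

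\item Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm, given an arbitrary satisfiable $\Psi$, outputs with probability at least $1/2$ a rational piecewise constant input that keeps $g_\Psi>0$ on $[0,2]$.

\item With queries to the avoid value function of $g_\Psi$ instead, the Metropolis filter keeps $g_\Psi>0$ on $[0,2]$ using an expected number of queries polynomial in $m$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The construction hides the way out in a narrow cone, a device familiar from lower bounds in nonsmooth optimization \cite{Kornowski22}.
By Theorem~\ref{thm:main}, a Lipschitz stationary CB-VF of a semiconcave constraint cannot hide its safe directions in this way or in any other.

\section{Conclusion}

Viscosity CBFs describe which functions certify safety.
Whether a controller can act on the certificate is a separate question.
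For Lipschitz CB-VFs of semiconcave constraints, approximate values alone yield a one-inequality safety filter with polynomial query cost.
For general viscosity CBFs, the cost can be exponential.

Our results take the approximate value function as given and do not make it easier to compute.
The exponents and constants have not been optimized and are too large for direct use in real time.
We also leave open the case of an adversarial disturbance, because our transport argument relies on the controller being able to follow a chosen segment.

\appendix

\section{Moving Guides Without Losing Value or Volume}\label{app:transport}

Throughout Appendices~\ref{app:transport}--\ref{app:main}, the hypotheses of Theorem~\ref{thm:main} are in force.
The next lemma is the only place where \eqref{eq:DPP} and semiconcavity are used, apart from the bound $0\le h\le g$.

\begin{lemma}\label{lem:transport}
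Let $y^*\in\Rn$ and $0<\Delta\le1/30$.
Put $D=B(y^*,\Delta)$ and $F=\co f(y^*,\U)+B(0,3\Delta)$.
There is a Borel map $b:D\to F$ such that, for $0\le t<\Delta$, the map $T_t(y)=y+tb(y)$ satisfies
\begin{align}
h(T_t(y))&\ge h(y)-t\alpha(h(y))-14\Delta^2&&\text{for all }y\in D,\label{eq:nodip}\\
\int_D\psi(T_t(y))\,dy&\le(1-t/\Delta)^{-n}\int_{\Rn}\psi(y)\,dy&&\text{for all Borel }\psi\ge0.\label{eq:volume}
\end{align}
\end{lemma}
\begin{proof}
The set $F$ is compact and convex, and its elements have norm at most $1.1$.

\emph{Construction.}
Choose a finite ordered set $Z$ such that each point of $B(y^*,2\Delta)$ is within $\Delta^2$ of $Z$.
Fix $y\in D$, and write $r_0=h(y)$ and $a=\alpha(r_0)$, so that $0\le a\le r_0\le1$.
By \eqref{eq:DPP} and \eqref{eq:beta1}, some trajectory from $y$ ends at time $\Delta$ at a point where $h\ge r_0-a\Delta-\Delta^2$.
This trajectory stays in $B(y^*,2\Delta)$, so its mean velocity is within $2\Delta$ of $\co f(y^*,\U)$.
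Rounding its endpoint gives a point of $Z\cap(y+\Delta F)$ at which $h\ge r_0-a\Delta-2\Delta^2$.

Let $z(y)$ be the first maximizer of $h(z)-|z-y|^2$ over $z\in Z\cap(y+\Delta F)$, and put $b(y)=(z(y)-y)/\Delta$.
This map is Borel.
Every competitor has $|z-y|^2\le2\Delta^2$, so
\begin{equation}\label{eq:end}
h(z(y))\ge r_0-a\Delta-4\Delta^2.
\end{equation}

\emph{Proof of \eqref{eq:volume}.}
The case $t=0$ is trivial, so let $\vartheta=t/\Delta\in(0,1)$.
We claim that $T_t$ is injective.
Suppose $T_t(y)=T_t(y')$ with $y\ne y'$, and put $d=z(y)-y$ and $d'=z(y')-y'$.
Then $y'-y=\vartheta(d-d')$, so $d\ne d'$ and
\[
z(y')-y=\vartheta d+(1-\vartheta)d',\qquad z(y)-y'=(1-\vartheta)d+\vartheta d'.
\]
Both vectors lie in $\Delta F$.
Hence $z(y')$ is a competitor for $y$, and $z(y)$ is a competitor for $y'$.
Adding the two optimality inequalities cancels the values of $h$ and leaves
\[
|d|^2+|d'|^2\le|z(y')-y|^2+|z(y)-y'|^2=|d|^2+|d'|^2-2\vartheta(1-\vartheta)|d-d'|^2,
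\]
a contradiction.

On each of the finitely many cells $\{y\in D:z(y)=z\}$, the map $T_t$ is the homothety $y\mapsto(1-\vartheta)y+\vartheta z$.
By injectivity, the images of the cells are disjoint.
Changing variables on each cell and summing gives \eqref{eq:volume}.

\emph{Proof of \eqref{eq:nodip}.}
Write $y_\tau=y+\tau b(y)$ and $r=r_0-at-14\Delta^2$.
Since $h\ge0$, we may assume $r>0$.
Then $r_0-a\Delta\ge(1-\Delta)r_0>4\Delta^2$.
By \eqref{eq:end}, $h$ is positive at both $y$ and $z(y)$, so $\ell=g\ge h$ at both points.
Semiconcavity implies that $\ell$ lies at most $|z(y)-y|^2/8$ below its chord on this segment.
Therefore
\begin{equation}\label{eq:segment}
\ell(y_\tau)\ge r_0-a\tau-5\Delta^2\quad\text{for }0\le\tau\le\Delta.
\end{equation}

We now follow the rest of the segment with a true trajectory.
Choose $b'\in\co f(y^*,\U)$ within $3\Delta$ of $b(y)$.
Switching rapidly among finitely many inputs gives a signal $\usig$ with
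\[
\Big|\int_0^\tau f(y^*,\usig(s))\,ds-\tau b'\Big|\le\Delta^2\quad\text{for }0\le\tau\le\Delta.
\]
Let $\x$ be its trajectory from $y_t$.
For $0\le\tau\le\Delta-t$, it stays in $B(y^*,3\Delta)$, so
\[
|\x(\tau)-y_{t+\tau}|\le3\Delta^2+\Delta^2+3\Delta^2=7\Delta^2.
\]
By \eqref{eq:segment} and \eqref{eq:end},
\[
g(\x(\tau))\ge r_0-a(t+\tau)-12\Delta^2,\qquad h(\x(\Delta-t))\ge r_0-a\Delta-11\Delta^2.
\]
On the other hand, \eqref{eq:beta1} gives $r_0-\beta_\alpha(r,\tau)\le\Delta+14\Delta^2\le2\Delta$, and hence $\alpha(\beta_\alpha(r,\tau))\ge a-2\Delta$.
Using \eqref{eq:beta1} again,
\[
\beta_\alpha(r,\tau)\le r-a\tau+2\Delta^2=r_0-a(t+\tau)-12\Delta^2.
\]
Thus $r$ satisfies \eqref{eq:S} at $y_t$, with $\psi=h$ and duration $\Delta-t$.
By \eqref{eq:DPP}, $h(y_t)\ge r$.
\end{proof}

\section{Analysis of the Random Walk}\label{app:walk}

Fix the sampled state $x$, and drop it from the notation $\hP_x$, $p_x$.
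Put
\[
\Phi(y)=h(y)-\frac{|y-x|^2}{2\lambda},\qquad
\omega=e^{\kappa\Phi},\qquad\hw=e^{\kappa\hP},\qquad
\hat a=\alpha(\hh(x)),\qquad\Delta=\frac{20n}{\kappa\lambda}.
\]
Then $e^{-1}\le\hw/\omega\le e$, both weights are integrable, and $\Phi$ is $5$-Lipschitz on $B(x,4\lambda)$.
We write $\|\cdot\|$ for the norm of $L^2(\omega\,dy)$.
Since $\lambda\le1/50$, taking $C_0\ge112$ ensures
\begin{equation}\label{eq:small}
1/\kappa\le\lambda^3,\qquad\Delta\le\lambda^2,\qquad14\kappa\Delta^2\le1.
\end{equation}

\begin{lemma}\label{lem:ball}
We have $\hP\le\hh(x)+\lambda$ everywhere.
If $\hP(y)\ge\hh(x)-\lambda^3$, then $|y-x|\le3\lambda$ and $|\hP(y)-h(x)|\le\lambda$.
\end{lemma}
\begin{proof}
With $d=|y-x|$, we have $\hP(y)\le h(x)+\lambda^3+d-d^2/(2\lambda)$.
The quantity $d-d^2/(2\lambda)$ is always at most $\lambda/2$, and it is less than $-3\lambda/2$ when $d>3\lambda$.
The claims follow, since $|\hh(x)-h(x)|\le\lambda^3$.
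\end{proof}

Because $\hP(y^\circ)\ge\hP(x)=\hh(x)$, the second part applies to $y^\circ$ and to every point that passes the first test in \eqref{eq:test}.
Recall that $\eps/2=25\lambda$.
Define the set of infeasible guides and a slight enlargement of it:
\begin{align*}
A&=\{y\in B(x,3\lambda):H(x,p(y))<-\hat a-25\lambda\},\\
A'&=\{y\in B(x,4\lambda):H(x,p(y))\le-\hat a-24\lambda\}.
\end{align*}
Since $H(x,\cdot)$ is $1$-Lipschitz, $A+B(0,1/\kappa)\subset A'$.

\begin{lemma}\label{lem:poincare}
Every Lipschitz function $\varphi$ that vanishes outside $A'$ satisfies
\[
\|\varphi\|\le\frac{12}{\kappa\lambda}\|\nabla\varphi\|.
\]
\end{lemma}
\begin{proof}
\emph{A local inequality.}
Suppose first that $\varphi$ vanishes outside $E=A'\cap B(y^*,\Delta)$ for some $y^*$.
We may assume that $E$ is nonempty, so $|y^*-x|\le4\lambda+\Delta$.
Take $b$ and $T_t$ from Lemma~\ref{lem:transport}, and let $y\in E$.
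The vector $b(y)$ is within $4\lambda+4\Delta$ of $\co f(x,\U)$, and $|p(y)|\le4$.
Hence
\[
p(y)\cdot b(y)\le H(x,p(y))+16\lambda+16\Delta\le-\hat a-7\lambda.
\]
Also $\alpha(h(y))\le\hat a+5\lambda$, and $t|b(y)|^2/(2\lambda)\le\Delta/\lambda\le\lambda$ for $t<\Delta$.
By \eqref{eq:nodip},
\begin{align*}
\Phi(T_t(y))-\Phi(y)
&=h(T_t(y))-h(y)-t\,p(y)\cdot b(y)-\frac{t^2|b(y)|^2}{2\lambda}\\
&\ge\lambda t-14\Delta^2.
\end{align*}
By \eqref{eq:small}, this means $\omega(y)\le e^{1-\kappa\lambda t}\,\omega(T_t(y))$.

Let $t_*=4/(\kappa\lambda)=\Delta/(5n)$.
For $t\le t_*$, Bernoulli's inequality gives $(1-t/\Delta)^{-n}\le2$.
Applying \eqref{eq:volume} to $\psi^2\omega$, we obtain, for every Borel $\psi$,
\begin{equation}\label{eq:pull}
\int_E\psi(T_t(y))^2\,\omega(y)\,dy\le2e^{1-\kappa\lambda t}\|\psi\|^2.
\end{equation}
By \eqref{eq:volume} and Rademacher's theorem, $\varphi$ is differentiable at $T_t(y)$ for almost every $(y,t)$.
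Thus, for almost every $y\in E$,
\[
|\varphi(y)|\le|\varphi(T_{t_*}(y))|+1.1\int_0^{t_*}|\nabla\varphi(T_t(y))|\,dt.
\]
Minkowski's inequality and \eqref{eq:pull} give
\[
\|\varphi\|\le\sqrt{2e^{-3}}\,\|\varphi\|+\frac{2.2\sqrt{2e}}{\kappa\lambda}\|\nabla\varphi\|.
\]
Since $\sqrt{2e^{-3}}<1/3$, we conclude that
\begin{equation}\label{eq:local}
\|\varphi\|\le\frac8{\kappa\lambda}\|\nabla\varphi\|.
\end{equation}

\emph{The general case.}
We use the IMS localization formula \cite{CFKS87}.
Let $r=\Delta/\sqrt n$.
For $j\in\mathbb Z^n$, let
\[
\chi_j(y)=\prod_{i=1}^n\cos\frac{\pi(y_i-rj_i)}{2r}\quad\text{if }|y-rj|_\infty\le r,
\]
and let $\chi_j(y)=0$ otherwise.
Each $\chi_j$ is Lipschitz and vanishes outside $B(rj,\Delta)$.
Moreover, $\sum_j\chi_j^2=1$, and almost everywhere
\[
\sum_j|\nabla\chi_j|^2=\frac{n\pi^2}{4r^2}=\frac{\pi^2\kappa^2\lambda^2}{1600},
\qquad
\sum_j|\nabla(\chi_j\varphi)|^2=|\nabla\varphi|^2+\varphi^2\sum_j|\nabla\chi_j|^2.
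\]
Apply \eqref{eq:local} to each $\chi_j\varphi$, square, and sum.
This gives
\[
\|\varphi\|^2\le\frac{64}{\kappa^2\lambda^2}\|\nabla\varphi\|^2+\frac{\pi^2}{25}\|\varphi\|^2.
\]
The lemma follows because $\pi^2/25<1/2$.
\end{proof}

Let $P$ be the transition operator of the walk in Step~2, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\hw\,dy)$.
The proposal is symmetric, so $P$ is self-adjoint and $\hw\,dy$ is invariant.
The factor $1/2$ in the acceptance rule makes $P$ positive semidefinite.
Every step has length at most $\sigma\sqrt n=1/\kappa$.

\begin{lemma}\label{lem:gap}
There is an absolute constant $c_1>0$, independent of $C_0$, such that the operator $P_A=\mathbf 1_AP\mathbf 1_A$ has norm at most $1-c_1\lambda^2/n$ on $L^2(\hw\,dy)$.
\end{lemma}
\begin{proof}
Let $\varphi\in L^2(\hw\,dy)$ vanish outside $A$, and put
\[
J(y)=\E\big[(\varphi(y+\sigma\xi)-\varphi(y))^2\big],\qquad
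Q=\int J\omega\,dy,\qquad
\bar\varphi(y)=\E[\varphi(y+\sigma\xi)].
\]
Extended by zero, $\rho$ is $C^1$.
Hence $\bar\varphi$ is $C^1$, and it vanishes outside $A'$.
Jensen's inequality gives $|\varphi-\bar\varphi|^2\le J$.
Since $\int\nabla\rho=0$,
\[
\nabla\bar\varphi(y)=-\frac1\sigma\int\big(\varphi(y+\sigma\xi)-\varphi(y)\big)\nabla\rho(\xi)\,d\xi.
\]
The coordinates of $\nabla\log\rho(\xi)$ are independent and have mean zero.
Each has variance $\int_{-1}^1\pi^2\sin^2(\pi s/2)\,ds=\pi^2$.
Applying the Cauchy--Schwarz inequality in each unit direction therefore gives $|\nabla\bar\varphi|^2\le\pi^2J/\sigma^2$.
By Lemma~\ref{lem:poincare},
\begin{equation}\label{eq:Q}
\|\varphi\|\le\|\varphi-\bar\varphi\|+\|\bar\varphi\|\le\Big(1+\frac{12\pi}{\kappa\lambda\sigma}\Big)\sqrt Q\le\frac{38\sqrt n}{\lambda}\sqrt Q.
\end{equation}

If $\varphi(y+\sigma\xi)\ne\varphi(y)$, then one of the two points lies in $A$, so both lie in $B(x,4\lambda)$.
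In that case $\min\{\hw(y),\hw(y+\sigma\xi)\}\ge e^{-6}\omega(y)$.
Consequently,
\[
\langle\varphi,(I-P)\varphi\rangle
=\frac14\int\E\Big[(\varphi(y+\sigma\xi)-\varphi(y))^2\min\{\hw(y),\hw(y+\sigma\xi)\}\Big]dy
\ge\frac{Q}{4e^6}.
\]
Combining this with \eqref{eq:Q} and $\langle\varphi,\varphi\rangle\le e\|\varphi\|^2$ yields
\[
\langle\varphi,P\varphi\rangle\le(1-c_1\lambda^2/n)\langle\varphi,\varphi\rangle,\qquad c_1=(4\cdot38^2e^7)^{-1}.
\]
As $P_A$ is self-adjoint and positive semidefinite, this bounds its norm.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Part 1]
We keep the notation of Appendix~\ref{app:walk} and write $m_0=\hP(y^\circ)$.
The density of $Y_1$ is at most $\sigma^{-n}$.
It is supported in $B(y^\circ,1/\kappa)\subset B(x,4\lambda)$, where $\kappa\hP\ge\kappa m_0-7$.
Hence it is at most $R\hw$, where
\[
R=\sigma^{-n}e^{7-\kappa m_0}.
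\]
Since $\hw\,dy$ is invariant, the density of every $Y_j$ obeys the same bound.

By \eqref{eq:param}, $\log(4e^7N\sigma^{-n})=O(n\log(C_0n/\lambda))$ with an absolute implied constant, whereas $\kappa\lambda^3=C_0n^2\log(1/\lambda)$.
We can therefore fix an absolute constant $C_0\ge\max\{112,4/c_1\}$ such that
\begin{equation}\label{eq:C0}
4e^7N\sigma^{-n}\le e^{\kappa\lambda^3}
\end{equation}
for all $n\ge1$ and $\lambda\le1/50$.
Note also that $B(x,4\lambda)$ has volume at most $1$.
We bound the probabilities of two events.

The first event is that $Y_1,\dots,Y_N$ all lie in $A$.
By Lemma~\ref{lem:ball}, $\hP\le m_0+\lambda$.
By Lemma~\ref{lem:gap} and \eqref{eq:C0}, the probability of this event is at most
\[
R\,\langle\mathbf 1_A,P_A^{N-1}\mathbf 1_A\rangle
\le\sigma^{-n}e^{7+\kappa\lambda}\,e^{-c_1\lambda^2(N-1)/n}
\le\tfrac14\,e^{2\kappa\lambda-c_1C_0\kappa\lambda/2}\le\tfrac14.
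\]

The second event is that some $Y_j$ lies in
\[
L=\{y\in B(x,4\lambda):\hP(y)<m_0-\lambda^3\}.
\]
Its probability is at most
\[
NR\int_L\hw\,dy\le N\sigma^{-n}e^{7-\kappa\lambda^3}\le\tfrac14.
\]

Suppose neither event occurs, and let $Y_j$ be the first point outside $A$.
It is within $1/\kappa$ of $y^\circ$ or of a point of $A$, so it lies in $B(x,4\lambda)$.
It is not in $L$, so it passes the first test in \eqref{eq:test}.
By Lemma~\ref{lem:ball}, it then lies in $B(x,3\lambda)$.
Since it is not in $A$, it passes the second test as well.

Each round therefore succeeds with probability at least $1/2$.
A round uses at most $2N$ queries, the initialization uses $O(n)$, and $N=O(n^3\lambda^{-4}\log(1/\lambda))$.

Finally, Lemma~\ref{lem:transport} was applied only with $|y^*-x|\le4\lambda+\Delta$.
Its proof uses \eqref{eq:DPP} within $3\Delta$ of $y^*$ and for durations at most $\Delta$.
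Since $4\lambda+4\Delta\le\eps$, this proves the last sentence of the theorem.
\end{proof}

\begin{proof}[Proof of Part 2]
Let $W_k=\hP_{x_k}(y_k)$.
By Lemma~\ref{lem:ball}, $|p_k|\le3$ and $|W_k-h(x_k)|\le\lambda$.
During the $k$th interval, the state stays within $\delta$ of $x_k$.
Expanding the square and using \eqref{eq:K}, we find
\begin{align*}
\hP_{x_{k+1}}(y_k)
&=W_k+p_k\cdot(x_{k+1}-x_k)-\frac{|x_{k+1}-x_k|^2}{2\lambda}\\
&\ge W_k-\delta\big(\alpha(\hh(x_k))+25\lambda\big)-3\delta^2-\frac{\delta^2}{2\lambda}\\
&\ge W_k-\delta\big(\alpha(\hh(x_k))+26\lambda\big).
\end{align*}
The guide $y_k$ is a candidate in the next initialization, so $W_{k+1}\ge\hP_{x_{k+1}}(y_k)-\lambda\delta$.
Throughout the interval, $\alpha(\hh(x_k))\le\alpha(h(\x(\tau)))+\lambda$.
Therefore
\[
W_{k+1}\ge W_k-\int_{k\delta}^{(k+1)\delta}\alpha(h(\x(\tau)))\,d\tau-28\lambda\delta.
\]
Sum this over the sampling intervals contained in $[s,t]$, if there are any.
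Replacing $W$ by $h$ at the two ends costs at most $2\lambda$, and the leftover time costs at most $2\delta$.
This proves \eqref{eq:integral}.

For \eqref{eq:safe}, let $s$ be the last time in $[0,t]$ at which $h(\x(s))\ge\beta_\alpha(h(x_0),s)$.
On $(s,t]$ we have $\alpha(h(\x(\tau)))\le\alpha(\beta_\alpha(h(x_0),\tau))$.
Substituting both inequalities into \eqref{eq:integral} gives \eqref{eq:safe}.
\end{proof}

\begin{proof}[Proof of Part 3]
Write $x=x_k$.
Since $|p_k-\nabla h(x)|\le4$, we may assume $\Gamma\eps<4$, so that $\Gamma\lambda<1/10$.
The finite differences satisfy
\[
|q-\nabla h(x)|\le(\Gamma/2+2)\sqrt{n/\kappa}\le(1+\Gamma)\lambda.
\]
In particular $|q|\le2$.
At $y'=x+\lambda q$, we have $|\nabla\Phi(y')|=|\nabla h(y')-q|\le(1+3\Gamma)\lambda$.
On $B(x,4\lambda)$, the function $\Phi$ is strongly concave with modulus $1/\lambda-\Gamma\ge1/(2\lambda)$.
Since $y'$ is a candidate in Step~1, \eqref{eq:test} gives $\Phi(y_k)\ge\Phi(y')-3\lambda^3$.
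With $d=|p_k-q|$, it follows that
\[
-3\lambda^3\le(1+3\Gamma)\lambda^2d-\lambda d^2/4.
\]
Hence $d\le(8+12\Gamma)\lambda$, and $|p_k-\nabla h(x)|\le(9+13\Gamma)\lambda\le(1+\Gamma)\eps$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
The function $h_\Psi$ is piecewise linear and $4$-Lipschitz by inspection, and $h_\Psi(0)=1$.
Since $\zeta\ge0$ and $\zeta(r)\ge\max\{0,r\}-1/2$, we have $h_\Psi\le g_\Psi$.

We show that from every state there is a trajectory along which $h_\Psi$ does not decrease.
If $\mu(z)>0$, use $u_i=\operatorname{sign}z_i$.
Then $s$ and $|z|_\infty$ grow at rate $1$.
So does every positive literal, and hence so does $\mu$.
If $\mu(z)\le0$, drive $z$ radially to the origin at unit speed in the maximum norm.
On the way, $s+|z|_\infty$ is constant and $\mu\le0$ by homogeneity.
From $z=0$, use a satisfying assignment $w\in\{-1,1\}^m$ as the input, and note that $\mu(tw)=t$.

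If $h_\Psi-\varphi$ has a local maximum at a state $x$, then $\varphi\ge\varphi(x)$ for small times along this trajectory.
Thus $H(x,\nabla\varphi(x))\ge0$, and $h_\Psi$ is a viscosity CBF for every $\alpha$.
Finally, $\zeta(r)>0$ exactly when $r>0$, so
\begin{equation}\label{eq:exit}
g_\Psi(2,z)>0\iff\mu(z)>0.
\end{equation}

(1) Let $O_w=\{z:w_iz_i>0\text{ for all }i\}$.
These $2^m$ sets are disjoint.
For $z\notin O_w$, the values
\[
h_\Psi(s,z)=[1-s-|z|_\infty]_0^1,\qquad g_\Psi(s,z)=[2-s]_0^1
\]
do not depend on $w$.
Fix the controller's random choices, and answer all its queries with these two expressions.
Record the $z$-components of its first $M$ queries.
Also record $z(2)$ if it reaches time $2$ without a further query.
At most $M+1$ of the sets $O_w$ contain a recorded point.
For every other $w$, the true run coincides with this one and ends outside $O_w$, which is unsafe by \eqref{eq:exit}.
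Averaging over the random choices gives the bound.

(2) From the output signal one computes $z(2)$ in polynomial time.
If the signal is safe, then by \eqref{eq:exit} every clause has a positive literal at $z(2)$.
The signs of $z(2)$, with zeros assigned arbitrarily, therefore satisfy $\Psi$.
Running the algorithm on an arbitrary formula for the allotted time and checking this assignment decides 3-SAT with one-sided error.

(3) Each clause function has gradient of norm at most $7$, and this gradient is $6$-Lipschitz.
The dynamics are translation invariant, so for $\alpha=0$ each $v(\cdot,T)$ is $7$-Lipschitz, and so is $v_\infty$.
After the rescaling in Remark~\ref{rem:scale} with $\Lambda=\max\{7,\sqrt{m+1}\}$, Lemma~\ref{lem:limit} shows that $v_\infty$ is a stationary CB-VF.
The trajectory constructed above shows that $v_\infty(0)=1$.
Theorem~\ref{thm:main} with $\eps=1/4$ in the original units now gives $g_\Psi\ge1/4$ on $[0,2]$.
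Both the number of samples and the expected number of queries per sample are polynomial in $m$.
\end{proof}

\end{document}
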